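# Recovering Higher Derivatives from the Convergence Order of Iterative Methods for Solving Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of a Newton-type method is normally proved with derivatives that the method never evaluates. We prove inverse theorems, which deduce the existence of higher derivatives from the order. The operator $F$ is continuously differentiable with invertible derivative, and the order is required to hold locally uniformly in the right-hand side. Consistent multipoint methods with analytic weights fall into two classes. If a method is not exact on all planar shears and $F'$ is locally Hölder continuous, then order $p>1$ forces $F$ into the Hölder–Zygmund class of order $p$, in any Banach space. Up to the Taylor order of such a method we determine the exact class. For example, Jarratt's method has order four if and only if $F'''$ exists and is locally Lipschitz. The other methods solve some nowhere twice differentiable systems exactly. However, after a suitable, arbitrarily small polynomial perturbation of a planar shear, their scalar order requires the derivatives in their error constant to exist almost everywhere. Wang's eighth-order method is of this second kind, and we settle its scalar case: it has order eight if and only if $F\in C^2$ and $|F''|^{5/2}$ is locally Lipschitz.

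**Keywords:** nonlinear equations; iterative methods; convergence order; inverse theorems; Banach spaces

## 1. Introduction

Integral equations, equilibrium problems and discretized differential equations all lead to an equation

$$F(x)=0,$$

where $F:Q\subset Q_1\to Q_2$ is continuously Fréchet differentiable, $Q_1$ and $Q_2$ are real Banach spaces, and $Q$ is open. For smooth $F$, Newton's method has order two, and multipoint methods reach higher orders from values of $F$ and $F'$ alone. One of them is Wang's method [1], which maps $x$ to $x^+$ by

$$\begin{aligned} y&=x-F'(x)^{-1}F(x),\qquad A=I-F'(x)^{-1}F'(y),\\ z&=y-\left(I+A+\tfrac54A^2\right)F'(x)^{-1}F(y),\\ x^+&=z-\left(I+A+\tfrac32A^2\right)F'(x)^{-1}F(z).\end{aligned}\tag{1}$$

Its order on smooth scalar equations is eight.

Such orders are obtained from Taylor expansions, so the proofs assume derivatives that do not occur in the method. Argyros, John and Regmi [2] showed that (1) converges under continuity conditions on $F'$ only, continuing a long line of work [3]. Their theorems do not recover order eight. Other studies reduce the number of derivatives that suffice for a given order [4]. This leaves a basic question. Are the extra derivatives an artifact of the proofs, or does the order force them to exist?

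Let $E_F(x,\xi)=x^+-\xi$ be the error after one iteration from $x$ on the equation $F(\cdot)-F(\xi)=0$. A method has **uniform order $p$** for $F$ if every point of $Q$ has a neighbourhood $V$ and a constant $K$ such that

$$\|E_F(x,\xi)\|\le K\|x-\xi\|^p\qquad(x,\xi\in V).\tag{2}$$

This is the estimate that a Taylor expansion provides. The root $\xi$ has to vary, because (1) has order eight at the root $0$ of $t+t^9\psi(t)$ for every $\psi\in C^1$.

The following example shows that the answer depends on the method in an unexpected way. Let

$$F(t)=t+|t|^{12/5}$$

near $0$, so that $F'''$ is unbounded. The best uniform order of Jarratt's fourth-order method [5,6] falls to $12/5$, while (1) keeps uniform order eight. If $12/5$ is replaced by any exponent in $(2,12/5)$, then (1) loses order eight too.

We prove three results for the methods defined in Section 2, assuming throughout that $F'$ is invertible.

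1. If a method is not exact on all planar shears and $F'$ is locally Hölder, then uniform order $p>1$ implies Hölder–Zygmund smoothness of order $p$ in any Banach space. Up to the Taylor order we obtain a necessary and sufficient condition (Theorem 1). For the Newton, trapezoidal, midpoint and Jarratt methods, the Hölder assumption is not needed.
2. For the other methods, no such implication holds in dimension at least two. For every method, however, the scalar order forces the derivatives in the error constant to exist almost everywhere on suitably perturbed planar shears (Theorem 2).
3. For scalar $F\in C^1$ and $6<p\le8$, method (1) has uniform order $p$ if and only if $F\in C^2$ and $|F''|^{5/2}$ is locally Hölder with exponent $(p-6)/2$ (Theorem 3).

If the order holds at every root without any uniformity, the smoothness conclusions of Theorems 1 and 3 hold on a dense open set.

The closest earlier results that we know concern Newton's method. For it, Theorem 1 is essentially the quantitative converse of Taylor's theorem [7]. Necessary approximation conditions for superlinear convergence at a single root appear in [8]. The recent bounds [9,10] limit the order by the number of evaluations, which is a different obstruction.

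Our statements are modelled on the inverse and saturation theorems for linear approximation processes [11,12]. The duality argument for Theorem 2 comes from that theory. We also use an elimination device for linear functional equations [13] and Campanato's dyadic argument [14]. The additional difficulty here is that the evaluation points depend on the function whose smoothness is in question. For (1), the error is moreover a product of three factors, any of which may be the small one.

Section 2 treats Banach spaces, and Section 3 treats method (1) on the real line. Examples follow in Section 4 and conclusions in Section 5.

## 2. Local Convergence in Banach Spaces

We write $S(x,r)$ and $S[x,r]$ for open and closed balls, $\Delta_h$ for the forward difference with step $h$, and

$$[u,v;F]=\int_0^1F'(u+t(v-u))\,dt.$$

The standing conditions are as follows.

**(C₁)** $F$ is of class $C^1$, and $F'(x)$ has a bounded inverse for each $x\in Q$.

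**(C₂)** The method has the form $x^0=x$, $x^+=x^\nu$, where

$$x^j=x-\sum_{i<j}W_{ji}\,F'(x)^{-1}\big(F(x^i)-F(\xi)\big),\qquad 1\le j\le\nu.\tag{3}$$

Each $W_{ji}$ is a real power series in the noncommuting operators $A_{kl}=I-F'(x)^{-1}[x^k,x^l;F]$, $k\le l<j$, and converges absolutely when their norms are small. Its constant term is denoted by $w_{ji}$, and its coefficient of $A_{kl}$ by $w_{ji}^{kl}$.

**(C₃)** The method is consistent, that is, exact for affine $F$. Equivalently, the numbers $\theta_0=1$, $\theta_j=1-\sum_{i<j}w_{ji}\theta_i$ satisfy $\theta_\nu=0$.

Since $[u,u;F]=F'(u)$, form (3) allows Jacobians at all intermediate points and, through Neumann series, their inverses.

Put $e=x-\xi$ and $\xi_j=\xi+\theta_je$. For a $C^1$ map $\rho$, define $d_0=0$ and

$$d_j=-\sum_{i<j}\Big\{w_{ji}\big(d_i+\rho(\xi_i)-\rho(\xi)-\theta_i\rho'(x)e\big)+\theta_i\sum_{k\le l<j}w_{ji}^{kl}\big(\rho'(x)-[\xi_k,\xi_l;\rho]\big)e\Big\}.\tag{4}$$

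The vector $[\xi_k,\xi_l;\rho]e$ equals $(\rho(\xi_l)-\rho(\xi_k))/(\theta_l-\theta_k)$ if $\theta_k\ne\theta_l$, and $\rho'(\xi_k)e$ otherwise. Therefore

$$\Lambda\rho(x,\xi):=d_\nu=\sum_{\theta\in\Theta}\big(a_\theta\,\rho(\xi+\theta e)+b_\theta\,\rho'(\xi+\theta e)e\big),\tag{5}$$

where $\Theta=\{\theta_0,\dots,\theta_\nu\}$ and the real numbers $a_\theta,b_\theta$ depend only on the method.

A **shear** is a map $F=I+\rho$ with $\rho(x)=\varphi(\ell(x))v$. Here $\varphi\in C^1(\mathbb R)$, $\ell$ is a nonzero continuous functional, $v\ne0$ and $\ell(v)=0$. For a shear, the operators $\rho'(u)$ and $A_{kl}$ map into $\mathbb Rv$ and annihilate $v$. Substitution in (3) gives $x^j=\xi_j+d_j$, so $E_F=\Lambda\rho$. This motivates the first of two further conditions.

**(C₄)** The numbers $a_\theta,b_\theta$ are not all zero. Equivalently, the method is not exact on all planar shears.

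**(C₅)** $F'$ is locally Hölder continuous with some exponent $\alpha\in(0,1]$.

**Note:**

1. Every consistent method that uses one value of $F$ and any number of Jacobians satisfies (C₄), since (4) gives $a_0=1$. Method (1) does not satisfy it, since $\theta_1=0$ and $d_2=d_3=0$.
2. The iteration does not change when $F$ is multiplied on the left by an invertible operator. If $T$ is a polynomial with $T'(\bar x)=I$, then $E_T$ is smooth near $(\bar x,\bar x)$, being a finite composition of smooth maps. The neighbourhood and the bounds on its derivatives depend only on the method, the degree of $T$ and bounds on its coefficients at $\bar x$.
3. The method has **Taylor order** $q\in\mathbb N$ if $E_T(x,\xi)=O(\|e\|^q)$ for every polynomial $T:Q_1\to Q_1$ with $T'(\xi)=I$. By the preceding item, the constant is uniform over polynomials of bounded degree and bounded coefficients.
4. A continuous map belongs to the Hölder–Zygmund class $Z^p$ if locally $\|\Delta_h^kF(x)\|\le C\|h\|^p$ for some integer $k>p$. We use the following classical facts [11,15].
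   - The class does not depend on $k$, and it decreases as $p$ grows.
   - For non-integer $p$, it consists of the maps whose derivative of order $\lfloor p\rfloor$ is locally Hölder with exponent $p-\lfloor p\rfloor$.
   - If $f\in Z^p$ on an interval and $p>1$, then $f'\in Z^{p-1}$.
   - A continuous real function on an interval whose $k$th differences are all bounded by $\varepsilon$ is within $C_k\varepsilon$ of a polynomial of degree less than $k$ (Whitney's theorem).

   The first three facts are known, with estimates, for real functions on finite-dimensional balls. They pass to Banach spaces by composing with functionals of norm one and restricting to affine subspaces of dimension at most $\lfloor p\rfloor+1$. Each estimate involves at most that many directions, and all norms in a fixed dimension are uniformly equivalent to Euclidean ones.

We first show that $\Lambda$ describes the effect of the rough part of any operator.

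**Lemma 1.** *Let $0<\alpha\le1$ and $\sigma\ge1+\alpha$, and let $T$ be a polynomial with $T'(\bar x)=I$. Put $\rho=F-T$. Suppose that $\|T''\|\le M$ and*

$$\|\rho\|\le Mr^\sigma,\qquad\|\rho'\|\le Mr^{\sigma-1},\qquad\|\rho'(u)-\rho'(v)\|\le Mr^{\sigma-1-\alpha}\|u-v\|^\alpha\tag{6}$$

*on the ball about $\bar x$ of radius $(2+2\max_j|\theta_j|)r$. Then, for small $r$ and $x,\xi\in S[\bar x,r]$,*

$$E_F=E_T+\Lambda\rho+O(r^{\sigma+\alpha^2}).$$

*The constants depend only on $M,\alpha,\sigma$ and the method.*

**Proof.** Let $x^j$ and $\tilde x^j$ be the points (3) for $F$ and $T$. Both derivatives equal $I+O(r^\alpha)$. By induction, both points equal $\xi_j+O(r^{1+\alpha})$, and both residuals equal $\theta_je+O(r^{1+\alpha})$.

Put $D_j=x^j-\tilde x^j$, and suppose that $D_i=d_i+O(r^{\sigma+\alpha^2})$ for $i<j$. Then $D_i=O(r^\sigma)$, and (6) gives, for $i,k,l<j$,

$$\begin{aligned}F(x^i)-F(\xi)-\big(T(\tilde x^i)-T(\xi)\big)&=D_i+\rho(\xi_i)-\rho(\xi)+O(r^{\sigma+\alpha}),\\ F'(x)^{-1}-T'(x)^{-1}&=-\rho'(x)+O(r^{\sigma-1+\alpha}),\\ [x^k,x^l;F]-[\tilde x^k,\tilde x^l;T]&=[\xi_k,\xi_l;\rho]+O(r^{\sigma-1+\alpha^2}).\end{aligned}$$

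In the last line, moving the argument of $\rho'$ by $O(r^{1+\alpha})$ costs $O(r^{\sigma-1-\alpha+\alpha(1+\alpha)})$, and moving that of $T'$ costs $O(r^\sigma)$. Hence the two values of $W_{ji}$ differ by

$$\sum_{k\le l<j}w_{ji}^{kl}\big(\rho'(x)-[\xi_k,\xi_l;\rho]\big)+O(r^{\sigma-1+\alpha^2}).$$

Subtracting the two versions of (3) gives (4) for $D_j$, with remainder $O(r^{\sigma+\alpha^2})$. □

Next we recover ordinary differences from $\Lambda$. For a function $f$ of one real variable, write $\Lambda_{t,h}f=\Lambda f(t+h,t)$.

**Lemma 2.** *Assume (C₄) and let $N\in\mathbb N$. There are an integer $k>N$ and a constant $L$ with the following property. Let $f$ be a Banach-valued $C^1$ function, $\pi$ a polynomial of degree at most $N$, and $\lambda>0$. If*

$$\|\Lambda_{t,h}f-\pi(t,h)\|\le\varepsilon\qquad(|t|,|h|\le L\lambda),$$

*then $\|\Delta_\lambda^{k+1}f(0)\|\le L\varepsilon$. If some $b_\theta$ is nonzero, then also $\lambda\|\Delta_\lambda^kf'(0)\|\le L\varepsilon$.*

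**Proof.** Choose $\vartheta\in\Theta$ with $b_\vartheta\neq0$ if possible, and otherwise with $a_\vartheta\ne0$. We apply commuting difference operators in the variables $(t,h)$.

For each $\theta\ne\vartheta$, apply the second difference with step $\lambda(-\theta,1)/(\vartheta-\theta)$. This step fixes $t+\theta h$, so it removes the term of (5) with index $\theta$. Apply also $N+1$ differences with step $(\lambda,0)$, which remove $\pi$. Each of these $k=N+2|\Theta|-1$ steps increases $t+\vartheta h$ by $\lambda$.

If $b_\vartheta=0$, the result at $h=0$ is $a_\vartheta\Delta_\lambda^kf(t)=O(\varepsilon)$ for $0\le t\le\lambda$, which proves the claim. Otherwise, apply one more difference, with step $\lambda(-\vartheta,1)$. It turns the term with index $\vartheta$ into $b_\vartheta\lambda f'(t+\vartheta h)$. Thus $\lambda\Delta_\lambda^kf'(t)=O(\varepsilon)$ for $0\le t\le\lambda$, and integration in $t$ completes the proof. □

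**From order to smoothness.** Suppose that (C₁)–(C₅) hold and that the method has uniform order $p>1$. We may decrease $\alpha$ so that $1+\alpha<\min\{2,p\}$. Assume that $F\in Z^\sigma$ for a non-integer $\sigma\in[1+\alpha,p)$. This is true for $\sigma=1+\alpha$.

Take $\bar x$ near a given point, replace $F$ by $F'(\bar x)^{-1}F$, and let $T$ be its Taylor polynomial of degree $\lfloor\sigma\rfloor$ at $\bar x$. Taylor's theorem gives (6), uniformly in $\bar x$. Put $\sigma'=\min\{p,\sigma+\alpha^2\}$. By Lemma 1 and (2),

$$\Lambda F=\Lambda T-E_T+O(r^{\sigma'})\qquad(x,\xi\in S[\bar x,r]).$$

For a unit vector $v$, put $f(t)=F(\bar x+tv)$, $\xi=\bar x+tv$ and $e=hv$. By Note 2, $\Lambda T-E_T$ is within $O(r^p)$ of a polynomial in $(t,h)$ of degree at most $\lceil p\rceil$. Lemma 2, with $r=2L\lambda$, gives $\Delta_\lambda^{k+1}f(0)=O(\lambda^{\sigma'})$, uniformly in $\bar x$ and $v$. Hence $F\in Z^{\sigma'}$.

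If $\sigma'<p$, repeat the argument with a non-integer exponent in $[\sigma+\alpha^2/2,\sigma']$. After finitely many repetitions we obtain $F\in Z^p$.

**The exact class.** Let the method have Taylor order $q$, and let $\mu_k$ be the value of $\Lambda_{0,1}$ on $t^k$. Exactness on affine shears gives $\mu_0=\mu_1=0$. For $k\ge2$, apply Lemma 1 with $T=I$ to the map $x+\ell(x)^kv$, where $\ell(v)=1$. Its error at $(hv,0)$ is $\mu_kh^kv+O(|h|^{k+1})$. Hence $\mu_k=0$ for $k<q$, and $\Lambda$ annihilates polynomials of degree less than $q$.

Let $1<p\le q$ and $F\in Z^p$. Choose $\alpha>0$ with $1+\alpha<\min\{2,p\}$, and a non-integer $\sigma\in[1+\alpha,p)$ with $\sigma+\alpha^2\ge p$. Use Lemma 1 as above, with $\bar x=\xi$ and $r=\|e\|$. Since $E_T=O(r^q)$ and $\Lambda T=0$,

$$E_F=F'(\xi)^{-1}\Lambda F+O(\|e\|^p).$$

Uniform order $p$ is therefore equivalent to the locally uniform estimate

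$$\Lambda F=O(\|e\|^p).\tag{7}$$

Suppose first that $p<q$ or $\mu_q=0$. Then $\Lambda$ annihilates polynomials of degree at most $p$. Restrict $F$ to a line and compose with a functional of norm one, obtaining $f$. By Note 4, on each interval of length $O(r)$ there is a polynomial $\pi$ of degree at most $p$ with $f'-\pi'=O(r^{p-1})$ and $f-\pi=O(r^p)$. This proves (7).

Suppose next that $p=q$ and $\mu_q\ne0$. If $F^{(q-1)}$ is locally Lipschitz, Taylor's theorem gives (7). Conversely, (7) survives restriction to a finite-dimensional affine subspace, composition with a functional of norm one, and mollification. For the resulting smooth function $f$, letting $e\to0$ along rays gives

$$|\mu_qf^{(q)}(\xi)(e,\dots,e)|\le C\|e\|^q.$$

Polarization bounds $f^{(q)}$ independently of the subspace, the functional and the mollifier. Thus $F^{(q-1)}$, which exists and is continuous because $F\in Z^q$, is locally Lipschitz.

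We have proved the following.

**Theorem 1.** *Assume (C₁)–(C₅), and let the method have Taylor order $q$.*

*(i) If the method has uniform order $p>1$ for $F$, then $F\in Z^p$.*

*(ii) If $1<p<q$, or if $1<p=q$ and $\mu_q=0$, then it has uniform order $p$ if and only if $F\in Z^p$.*

*(iii) If $\mu_q\ne0$, then it has uniform order $q$ if and only if $F^{(q-1)}$ exists and is locally Lipschitz.*

For several classical methods, (C₅) itself follows from the order.

**Proposition 1.** *Assume (C₁)–(C₃). Suppose that the method uses only the residual at $x$ and Jacobians at points $x+(1-\theta_j)d$, where $d$ is the Newton correction. If it has uniform order $p>1$, then (C₅) holds.*

**Proof.** Take $\bar x$ near a given point, normalize $F'(\bar x)=I$, and let $\omega=\omega(r)$ be the diameter of $F'(S(\bar x,r))$. By continuity, $\omega$ is as small as we wish, uniformly in $\bar x$, once the neighbourhood and $r$ are small.

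Let $\|x-\bar x\|$ and $\|d\|$ be at most a small fixed multiple of $r$. By the inverse function theorem, there is $\xi$ with $F(\xi)=F(x)+F'(x)d$ and $\|\xi-x\|\le2\|d\|$. With $w_j=w_{\nu0}^{jj}$, we have

$$\begin{aligned}\xi&=x+d-\big(F(x+d)-F(x)-F'(x)d\big)+O(\omega^2\|d\|),\\ x^+&=x+d+\sum_jw_j\big(F'(x)-F'(x^j)\big)d+O(\omega^2\|d\|).\end{aligned}$$

By (4), $E_F(x,\xi)=\Lambda F(x,x+d)+O(\omega^2\|d\|)$. Hence $\|\Lambda F(x,x+d)\|\le C\varepsilon\|d\|$, where $\varepsilon=\omega^2+r^{p-1}$.

Here $\sum b_\theta=1$. For $f(t)=F(x+tv)$ with $\|v\|=1$, Lemma 2 therefore gives $\|\Delta_\lambda^kf'(t)\|\le C\varepsilon$ whenever $\|x-\bar x\|$, $|t|$ and $\lambda$ are at most a small fixed multiple of $r$. Apply Whitney's theorem after composing with a functional, and then Markov's inequality for polynomials. For small $\kappa$ and $|t|\le2\kappa r$ we obtain

$$\|f'(t)-f'(0)\|\le C(\kappa\omega+\varepsilon),$$

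with $C$ independent of $\kappa$.

Thus the tangent map at each point of $S(\bar x,\kappa r)$ approximates $F$ on that ball within $C(\kappa\omega+\varepsilon)\kappa r$. Subtracting two tangent maps gives

$$\omega(\kappa r)\le C\big(\kappa\,\omega(r)+\omega(r)^2+r^{p-1}\big).$$

Choose $\kappa$ with $2C\kappa\le\kappa^{1/2}$, and arrange that $\omega\le\kappa$. Iteration gives $\omega(r)=O(r^\alpha)$ for $0<\alpha<\min\{1/2,p-1\}$, uniformly in $\bar x$. □

**Methods that are exact on shears.** If (C₄) fails, then $E_F=0$ for every shear, even when $\varphi'$ is nowhere differentiable. We now show that this exactness does not survive perturbation. Suppose that on smooth scalar functions $f$ with $f'(\xi)\ne0$ the method satisfies

$$E_f(\xi+e,\xi)=\mathcal K(c_2,\dots,c_m)e^p+O(e^{p+1}),\qquad c_k=\frac{f^{(k)}(\xi)}{k!\,f'(\xi)},\tag{8}$$

where $p\in\mathbb N$ and the polynomial $\mathcal K$ depends on $c_m$. Choose a polynomial $P$ with $P'(0)\ne0$ such that $\partial\mathcal K/\partial c_m\ne0$ for $f=P$ and $\xi=0$. There are such polynomials arbitrarily close to $P(t)=t$. For $\varphi\in C^1$, put

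$$F(t,\tau)=\big(P(t),\ P'(t)\tau+\varphi(t)\big),\tag{9}$$

and let $L_e\varphi(\xi)$ be the second component of $E_F((\xi+e,0),(\xi,0))$.

Identify $(t,\tau)$ with $t+\tau\epsilon$, where $\epsilon^2=0$. Then $F$ is $P+\epsilon\varphi$, and $F'$ is multiplication by $P'+\epsilon\varphi'$, both evaluated at $t+\tau\epsilon$. So (3) is the scalar iteration for $P+\epsilon\varphi$, computed modulo $\epsilon^2$. This has two consequences.

First, $L_e\varphi(\xi)$ is a finite sum of terms $a\,\varphi(u)$ and $a\,\varphi'(u)$, possibly integrated over a parameter in $[0,1]$. Here $a(\xi,e)$ and $u(\xi,e)$ are smooth and independent of $\varphi$, and $u(\xi,0)=\xi$.

Second, for smooth $\varphi$, differentiation of (8) at $f=P$ in the direction $\varphi$ gives

$$L_e\varphi=e^p\mathcal D\varphi+O(e^{p+1}).\tag{10}$$

Here $\mathcal D$ is a linear differential operator of order $m$ with smooth coefficients. Its leading coefficient does not vanish near $0$.

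Let $\chi$ be a test function supported near $0$. For small $e$, each map $\xi\mapsto u(\xi,e)$ is a diffeomorphism near the support of $\chi$. Changing variables and integrating by parts gives

$$\int\chi\,L_e\varphi=\int\varphi\,L_e^*\chi\qquad(\varphi\in C^1),$$

where $L_e^*\chi(t)$ is smooth in $(t,e)$ and supported in a fixed compact set. Testing with smooth $\varphi$ and using (10) identifies its Taylor coefficients in $e$. Those of order less than $p$ vanish, and the next one is $\mathcal D^*\chi$. Hence $e^{-p}L_e^*\chi\to\mathcal D^*\chi$ uniformly.

If (2) holds for (9), it follows that $|\int\varphi\,\mathcal D^*\chi|\le C\int|\chi|$. So the distribution $\mathcal D\varphi$ is a bounded function near $0$. Variation of constants gives a solution of this differential equation whose derivative of order $m-1$ is Lipschitz. It differs from $\varphi$ by a distribution solution of the homogeneous equation, and such solutions are smooth [16, Section 3.1]. This establishes the next result.

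**Theorem 2.** *Assume (C₂) and (C₃).*

*(i) If (C₄) fails, then in every Banach space of dimension at least two there is a nowhere twice differentiable $F$, satisfying (C₁) and (C₅), with $E_F=0$.*

*(ii) Let (8) hold, and let $P$ be chosen as above. If $\varphi\in C^1$ and the method has uniform order $p$ for (9) near the origin, then $\varphi^{(m-1)}$ exists and is Lipschitz near $0$. In particular, $\varphi^{(m)}$ exists almost everywhere there and is bounded.*

**Remark 1.** The map (9) is a shear plus a polynomial. Consider any class of planar $C^1$ maps that is closed under adding polynomials, and on which the method has uniform order $p$ wherever the derivative is invertible. By (ii), translated to each point, every shear $(t,\tau+\varphi(t))$ in the class has $\varphi^{(m-1)}$ locally Lipschitz. For (1), direct expansion gives $p=8$ and

$$\mathcal K=2c_2^3(14c_2^2-c_3)(10c_2^2-c_3),$$

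so $m=3$.

## 3. Local Convergence on the Real Line

There are no shears on the line, and there the order of (1) does determine the smoothness of $F$. We assume the following.

**(H₁)** $Q$ is an open interval, $F\in C^1(Q)$ is real-valued, and $g=F'$ does not vanish. Changing the sign of $F$, we take $g>0$.

**(H₂)** The method is (1), or more generally (1) with its two weights replaced by analytic functions

$$W_1(A)=1+A+\tfrac54A^2+O(A^3),\qquad W_2(A)=1+A+\tfrac32A^2+O(A^3).$$

For a starting point $x$, put

$$v(t)=\frac{g(t)}{g(x)}-1,\qquad u(t)=u_x(t)=\int_x^tv.$$

Let $\langle v\rangle_{a,b}$ be the mean of $v$ between $a$ and $b$, with $\langle v\rangle_{a,a}=v(a)$. Then $A=-v(y)$ and

$$y-\xi=u(\xi),\qquad z-\xi=u(\xi)B_1,\qquad E_F(x,\xi)=u(\xi)B_1B_2,\tag{11}$$

where $B_1=1-W_1(A)(1+\langle v\rangle_{\xi,y})$ and $B_2=1-W_2(A)(1+\langle v\rangle_{\xi,z})$. Expanding $1/W_1$ and $1/W_2$ gives

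$$\begin{aligned}B_1&=W_1(A)\big(v(y)-\langle v\rangle_{\xi,y}-\tfrac14v(y)^2+O(|A|^3)\big),\\ B_2&=W_2(A)\big(v(y)-\langle v\rangle_{\xi,z}-\tfrac12v(y)^2+O(|A|^3)\big).\end{aligned}\tag{12}$$

If $g$ is locally Lipschitz, each of $u(\xi),B_1,B_2$ is $O(e^2)$, so the method has uniform order six. From now on, let

$$6<p\le8,\qquad\beta=\frac{p-6}2,\qquad\gamma=\frac{p-6}5.$$

**Sufficiency.** Suppose that $F\in C^2$ and that $|F''|^{5/2}$ is locally $\beta$-Hölder. Splitting an interval at a zero of $F''$ shows that $F''|F''|^{3/2}$ is locally $\beta$-Hölder too.

Let $r=|e|$. On $[\xi-r,\xi+r]$, let $M$ be the maximum of $|F''|$ and $\Omega\le 2M$ the oscillation of $F''$. Apply the inequality

$$\big|a|a|^{3/2}-b|b|^{3/2}\big|\ge\tfrac12\max\{|a|,|b|\}^{3/2}|a-b|$$

to the extreme values of $F''$. It gives $M^{3/2}\Omega=O(r^\beta)$.

With $k=F''(\xi)/g(x)$, we have $v'=k+O(\Omega)$ on this interval. Therefore

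$$\begin{aligned}u(\xi)&=\tfrac12ke^2+O(\Omega r^2),& v(y)-\langle v\rangle_{\xi,y}&=\tfrac14k^2e^2+O(M\Omega r^2),\\ v(y)^2&=k^2e^2+O(M\Omega r^2+r^3),& v(y)-\langle v\rangle_{\xi,z}&=\tfrac12k^2e^2+O(M\Omega r^2+r^3).\end{aligned}$$

By (12), both $B_1$ and $B_2$ are $O(M\Omega r^2+r^3)$. Hence

$$E_F=O(M^3\Omega^2r^6+r^8)=O(r^p).$$

**Necessity.** If $F$ were smooth, the vanishing of either factor in (12) would say approximately that $uu''=\frac12(u')^2$, that is, $(\sqrt{|u|})''=0$. The next lemma draws the corresponding conclusion without a second derivative.

**Lemma 3.** *Let $F\in C^1[-1,1]$, with $\min g=1$ and $\max g=1+\omega>1$. Suppose that $|E_F(x,\xi)|\le\eta$ whenever $x,\xi,y,z\in[-1,1]$. Put*

$$\delta=\omega+(\eta/\omega^5)^{1/2}.$$

*Then $g$ is within $C\delta\omega$ of an affine function on $I_0=[-15/16,15/16]$. The constant $C$ depends only on $W_1$ and $W_2$.*

**Proof.** A constant approximates $g$ within $\omega$, so we may assume that $\delta$ is smaller than any fixed positive number. Then $\omega\le\delta$ and $\eta\le\delta^2\omega^5$. For $x\in[-1,1]$ we have $|v|\le\omega$, $|u|\le2\omega$ and $B_1=O(\omega)$. All roots used below lie within $O(\omega)$ of $I_0$, so the corresponding points $y,z$ lie in $[-1,1]$. The reflection $F(t)\mapsto-F(-t)$ reverses the sign of $u$.

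*Step 1. Let $x\in[-1,1]$, and let $\xi$ be within $10\omega$ of $I_0$. The tangent to $F$ at $y$ approximates $F$ within $O(\omega^3)$ between $\xi$ and $y$.*

Assume $\xi<y$, keep $y$ fixed, and put $n=u_y$. We must show that $n=O(\omega^3)$ on $[\xi,y]$.

For $x'$ between $x$ and $y$, define $t=t(x')$ by

$$F(t)=F(x')+g(x')(y-x').$$

Then $|t-y|\le2\omega$, and the Newton step from $x'$ for the root $t$ lands at $y$. Let $z=z(x')$ be the next point of that iteration. The functions $t(x')$ and $z(x')$ are continuous, with $t(x)=\xi$ and $t(y)=z(y)=y$.

Since $W_j(A)/g(x')=W_j(A)(1-A)/g(y)=(1+O(\omega^2))/g(y)$, we have

$$|z-t-n(t)|\le C_1\omega^3,\qquad E_F(x',t)=n(t)-n(z)+O(\omega^2|z-t|).$$

Put $R=(C_1+1)\omega^3$. If $|n(t)|\ge R$, then $z-t$ has the sign of $n(t)$ and $|z-t|\ge\omega^3$. Since $\eta\le\omega^5$, in that case

$$|n(z)-n(t)|\le C_2\omega^2|z-t|.\tag{13}$$

Let $t^*$ maximize $|n(t)|-2C_2\omega^2(y-t)$ on $[\xi,y]$, and suppose that $|n(t^*)|>3R$. We obtain a contradiction by finding $t'\in(t^*,y]$ with

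$$|n(t')-n(t^*)|\le C_2\omega^2(t'-t^*).$$

Choose $x''$ with $t(x'')=t^*$.

If $n(t^*)>0$, take $t'=z(x'')$. It exceeds $t^*$, it is less than $y$ because $|B_1|<1$, and (13) applies.

If $n(t^*)<0$, then $z(x'')<t^*<z(y)$. Choose $x'$ with $z(x')=t^*$, and put $t'=t(x')$. Since $|n'|\le\omega$,

$$|n(t')-n(t^*)|\le\omega\big(|n(t')|+C_1\omega^3\big),$$

and so $n(t')\le-R$. Hence $t^*<t'$ and (13) applies. Also $t'<y$, because $y-t^*=(1-B_1)(y-t')$.

Thus $|n(t^*)|\le3R$. Since $y-\xi\le2\omega$, Step 1 follows.

*Step 2. Fix $x$ and put $U=\sqrt{|u_x|/\omega}$. If $U\ge2^{-7}$ on $J=[j_0,j_1]\subset I_0$, then $U'$ varies by $O(\delta)$ on $J$.*

Assume $u>0$ on $J$, and put $c=2^{-15}$. Then $c\omega\le u\le2\omega$ within distance $10\omega$ of $J$. Each point within distance $5\omega$ of $J$ has the form $\xi+u(\xi)$, with $\xi$ in the former set.

Let $y_1\le y_2\le y_1+c\omega/2$ be two such points. By Step 1, both tangents approximate $F$ within $O(\omega^3)$ on $[y_1-c\omega/2,y_1]$. Hence $g(y_1)-g(y_2)=O(\omega^2)$. It follows that $v$, like $u$, varies by $O(\omega^2)$ on $[y-3\omega,y]$ for each $y\in J$.

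Fix $y=\xi+u(\xi)\in J$. Write $U'=\psi v$, where $\psi=1/(2\sqrt{\omega u})=O(1/\omega)$. On $[y-3\omega,y]$ we have

$$\psi'=-\frac{\psi v}{2u}=-\frac{\psi(y)v(y)}{2u(\xi)}+O(1).$$

Therefore, for $t$ in this interval,

$$U'(y)-U'(t)=\psi(y)\Big(v(y)-v(t)-\frac{v(y)^2}{2u(\xi)}(y-t)\Big)+O(\omega^2).\tag{14}$$

By (11), $\min\{|B_1|,|B_2|\}\le(\eta/(c\omega))^{1/2}=O(\delta\omega^2)$. Average (14) between $\xi$ and $y$ if $|B_1|\le|B_2|$, and between $\xi$ and $z$ otherwise. The mean of $y-t$ is $u(\xi)/2$ in the first case and $u(\xi)(1-B_1/2)$ in the second. In both cases, (12) shows that the bracket in (14) has mean $O(\delta\omega^2)$. Since $\langle y-t\rangle\ge c\omega/2$,

$$|U'(y)-\langle U'\rangle|\le C_3\delta\,\langle y-t\rangle.$$

Thus, at each $y\in J$, the function $U'(t)+2C_3\delta t$ exceeds one of its means over a subset of $[y-3\omega,y]$. Its minimum on $[j_0-3\omega,j_1]$ is therefore attained to the left of $j_0$, where $U'=U'(j_0)+O(\omega)$. Hence $U'\ge U'(j_0)-O(\delta)$ on $J$. The maximum of $U'(t)-2C_3\delta t$ gives the opposite bound.

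*Step 3. Conclusion.*

Let $g$ attain its minimum at $x_1$ and its maximum at $x_2$. Then $(u_{x_1}-u_{x_2})'\ge\omega/(1+\omega)$. Hence $|u_x(t_1)|\ge\omega/5$ for some $x\in\{x_1,x_2\}$ and $t_1\in\{-1/2,1/2\}$.

Let $J$ be the component of $\{t\in I_0:|u_x(t)|\ge\omega/16\}$ that contains $t_1$. Since $|u_x'|\le\omega$ and $u_x(x)=0$, it contains $[t_1-1/8,t_1+1/8]$ and a point where $U=1/4$. Also $U(t_1)\ge5^{-1/2}$. By the mean value theorem, $|U'|$ takes a value $s\ge1/8$ on $J$, and $s=O(1)$. Step 2 and the identity $v=\pm2\omega UU'$ give

$$g(t)-g(t_1)=\pm2s^2\omega(t-t_1)+O(\delta\omega)\tag{15}$$

for $|t-t_1|\le1/8$, with a fixed sign.

Now take $t_1$ itself as the starting point, and define $U$ accordingly. By (15), $U=s/8+O(\delta)$ and $U'=s+O(\delta)$ at $t_2=t_1+1/8$. Let $[t_2,t_3]\subset I_0$ be the largest interval on which $U\ge2^{-7}$. On it, Step 2 gives $U'=s+O(\delta)>0$. So $U$ increases, $t_3$ is the right end of $I_0$, and $U=s(t-t_1)+O(\delta)$ there. Thus (15) holds up to the right end of $I_0$. The left side is symmetric. □

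Suppose now that the method has uniform order $p$. We work near a point, scale $F$ so that $g$ is close to $1$, and shrink the neighbourhood when necessary. Let $\omega(t,r)$ be the oscillation of $g$ on $[t-r,t+r]$, and let $D(t,r)$ be the error of its best uniform affine approximation there.

After this interval is rescaled to $[-1,1]$, Lemma 3 applies with $\eta=O(r^{p-1})$. For $\omega=\omega(t,r)>0$ it gives

$$D(t,r/2)\le C\big(\omega^2+r^{(p-1)/2}\omega^{-3/2}\big).\tag{16}$$

When $\omega\le r^{1+\gamma}$, use instead the bound $D(t,r/2)\le\omega$. Since $1+\gamma=(p-1)/5$, in all cases

$$D(t,r/2)\le C\big(\omega(t,r)^2+r^{1+\gamma}\big).\tag{17}$$

For $\lambda\le1/2$, the affine approximation gives $\omega(t,\lambda r)\le2\lambda\,\omega(t,r)+4D(t,r/2)$. Take $\lambda=2^{-10}$. By continuity of $g$, we may assume that $4C\omega\le2\lambda$. Then

$$\omega(t,\lambda r)\le\lambda^{4/5}\omega(t,r)+O(r),$$

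and iteration gives $\omega(t,r)=O(r^{4/5})$. Since $1+\gamma\le7/5$, estimate (17) becomes $D(t,r)=O(r^{1+\gamma})$.

We use the following observation twice. Suppose that $0<a\le1$ and $r=|t-t'|$, and that $D(t,h)$ and $D(t',h)$ are at most $Nh^{1+a}$ for all $h\le r$. The slopes of the best approximations at radii $h$ and $h/2$ differ by $O(Nh^a)$. Summing over dyadic radii shows that $g$ is differentiable at $t$ and $t'$, with derivatives within $O(Nr^a)$ of the slopes at radius $r$. Comparing these two slopes on the segment between $t$ and $t'$ gives

$$|g'(t)-g'(t')|\le C_aNr^a.\tag{18}$$

First take $a=\gamma$. This shows that $F\in C^2$ and that $F''$ is $\gamma$-Hölder, with constant $H$, say.

Next let $r=|t-t'|$ and $M=|F''(t)|$. If $M\le6Hr^\gamma$, then $|F''|^{5/2}=O(r^\beta)$ at both points. Otherwise, $F''$ is within $M/2$ of $F''(t)$ on $[t-3r,t+3r]$. Then $\omega(t,2h)$ and $\omega(t',2h)$ are comparable to $Mh$ for $h\le r$. Since $M$ is bounded and $\beta\le1$, estimate (16) gives

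$$D(t,h),\ D(t',h)\le CM^{-3/2}h^{1+\beta}.$$

By (18), $|F''(t)-F''(t')|=O(M^{-3/2}r^\beta)$. In both cases,

$$\big||F''(t)|^{5/2}-|F''(t')|^{5/2}\big|=O(r^\beta).$$

This completes the proof of the following characterization.

**Theorem 3.** *Assume (H₁) and (H₂), and let $6<p\le8$. The method has uniform order $p$ for $F$ if and only if $F\in C^2$ and $|F''|^{5/2}$ is locally Hölder continuous with exponent $(p-6)/2$. In particular, method (1) has uniform order eight if and only if $F\in C^2$ and $|F''|^{5/2}$ is locally Lipschitz.*

Finally, we remove the uniformity. A method has **order $p$ at $\xi$** if $E_F(x,\xi)=O(\|x-\xi\|^p)$ as $x\to\xi$. The next result holds in any Banach space.

**Proposition 2.** *Assume (C₁)–(C₃). If the method has order $p$ at each point of a non-meagre set, then it has uniform order $p$ on a nonempty open set. If it has order $p$ at every point of $Q$, then it has uniform order $p$ on a dense open subset of $Q$.*

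**Proof.** Suppose that uniform order $p$ holds on no nonempty open subset of an open set $G\subset Q$. Let $G_n$ be the set of $\xi\in G$ such that $E_F(x,\xi)$ is defined and satisfies (2) with $K=n$ whenever $\|x-\xi\|<1/n$. The map $E_F$ is defined and continuous near the diagonal. So if $G_n$ were dense in a ball, (2) would hold on a smaller ball. Hence each $G_n$ is nowhere dense, and the points of $G$ at which the order is $p$ form a meagre set.

Taking $G=Q$ gives the first claim. Baire's theorem, applied to each nonempty open $G$, gives the second. □

**Remark 2.** Under (H₁), suppose that (1) has order eight at every $\xi\in Q$. By Theorem 3 and Proposition 2, $F''$ exists and is locally Lipschitz on a dense open set. Indeed, within the set where the order is uniform, this holds where $F''\ne0$ and on the interior of its zero set.

## 4. Examples

**Example 1.** The methods in Table 1 satisfy the assumptions of Proposition 1. Their Taylor orders are classical [6,17], and the third column follows from (4). For every operator satisfying (C₁), the condition in the last column is necessary and sufficient for uniform order $q$.

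**Table 1.** Exact smoothness conditions in Banach spaces.

| Method | $q$ | $\Lambda_{0,1}\varphi-\varphi(0)+\varphi(1)$ | $\mu_q$ | Condition |
|---|---|---|---|---|
| Newton | 2 | $\varphi'(1)$ | $1$ | $F'$ locally Lipschitz |
| Trapezoidal | 3 | $\frac12\varphi'(1)+\frac12\varphi'(0)$ | $1/2$ | $F''$ locally Lipschitz |
| Midpoint | 3 | $\varphi'(\frac12)$ | $-1/4$ | $F''$ locally Lipschitz |
| Jarratt | 4 | $\frac14\varphi'(1)+\frac34\varphi'(\frac13)$ | $1/9$ | $F'''$ locally Lipschitz |

**Example 2.** On $C[0,1]$, let

$$F(u)(x)=u(x)-\int_0^1xs\,\varphi(u(s))\,ds,$$

where $\varphi\in C^1$ and $\varphi'(0)=0$. The choice $\varphi(t)=7t^3$ is Example 3 of [2]. For the constant function $u=t$, we have $F(u)(1)=t-\varphi(t)/2$, so smoothness of $F$ passes to $\varphi$. Thus Jarratt's method has uniform order four near $0$ exactly when $\varphi'''$ exists and is Lipschitz near $0$. For $\varphi(t)=7|t|^3$, its best uniform order is three.

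**Example 3.** Let $F(t)=t+|t|^s$ near $0$, with $2<s<4$. By Theorem 1, the best uniform order of Jarratt's method is $s$. By Theorem 3, method (1) has uniform order $p\in(6,8]$ exactly when $p\le5s-4$. So order eight holds exactly when $s\ge12/5$. This agrees with (11) and (12), which give

$$E_F(e,0)\sim\tfrac18(s-1)s^4|e|^{5s-4}.$$

Method (1) also has uniform order eight near $0$ for $t+t^3\ln|t|$, which has the singularity used as motivation in [2].

**Example 4.** Let $G\subset[0,1]$ be a measurable set such that both $G$ and its complement meet every subinterval in positive measure. Define $F$ on $(0,1)$ by

$$F'(t)=1+|G\cap[0,t]|.$$

Then $F'$ is Lipschitz, so (1) has uniform order six. But $F$ is of class $C^2$ on no interval. Apply Theorem 3 and Proposition 2 with $p=6+1/n$, $n\in\mathbb N$. They show that, outside a meagre set of roots, the method has no order greater than six.

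## 5. Conclusions

Conditions on $F'$ suffice for convergence, but a high order that holds for all nearby right-hand sides can force higher derivatives to exist. For consistent methods of the form (3) that are not exact on shears, and operators with locally Hölder invertible derivative, we determined the required smoothness exactly, up to the Taylor order, in every Banach space. For the other methods, the implication fails in dimension at least two and returns on suitably perturbed planar shears. For Wang's method on the line, a Lipschitz derivative gives uniform order six, any higher uniform order forces a continuous second derivative, and uniform order eight is equivalent to a local Lipschitz condition on $|F''|^{5/2}$.

We have not determined whether (C₅) can be removed from Theorem 1 beyond the methods of Proposition 1. The exact scalar classes of the other methods that are exact on shears also remain open.
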